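# A Conditional Query Lower Bound for Rank-1 Tensor Approximations That Match the Truncated HOSVD

Claude

*Autonomous unpublished manuscript*

***Abstract*—For three-way tensors, the SeROAP algorithm of da Silva, Comon and de Almeida is never less accurate than the truncated higher-order SVD (THOSVD), although it decomposes one full-size unfolding instead of three. We determine how far this saving extends to real $I\times\cdots\times I$ tensors of fixed order $N\ge4$. Normalized SeROAP may capture only a fraction $I^{3-N}$ of the energy captured by THOSVD, whereas $N-2$ full-size SVDs always suffice to match THOSVD. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, $N-2$ SVDs are also necessary for randomized polynomial-time algorithms that otherwise access the tensor through a bounded number of products with its unfoldings. Under the same assumption, matching THOSVD implemented with a fixed number $k\ge3$ of Lanczos steps from a fixed start takes at least $(N-2)(k-1)$ tensor–vector contractions, if no SVD oracle is available and at most $I^{1/3}$ products are made.**

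***Index Terms*—rank-1 approximation; tensor; singular value decomposition; query complexity.**

## I. Introduction

Rank-1 approximation is a basic step in tensor methods for signal processing and data analysis [2]. Given a real $I\times\cdots\times I$ tensor $\mathcal T$ of order $N$, one seeks a rank-1 tensor $\mathcal X$ with small Frobenius error, that is, with large *gain*

$$g(\mathcal X)=\|\mathcal T\|^2-\|\mathcal T-\mathcal X\|^2. \tag{1}$$

Maximizing (1) is NP-hard [3], so approximations based on the SVD are used in practice.

THOSVD [4] takes the principal singular vector of each of the $N$ unfoldings. Its sequential variant ST-HOSVD [5] decomposes a single full-size unfolding and then works on smaller tensors. In [1], da Silva, Comon and de Almeida add a projection phase to obtain SeROAP. They prove that for $N=3$ it is always at least as accurate as ST-HOSVD, and hence, by [5], as THOSVD. They note that this guarantee is lost at higher orders, and give experimental evidence for $N=4$. This leaves open whether another algorithm of similar cost could restore it.

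Existing lower bounds do not answer this question. In [6], the error bounds of THOSVD and ST-HOSVD for Tucker approximation are shown to be tight, which concerns those particular methods. In [8], [9], [10], lower bounds are proved on the number of matrix–vector products needed for spectral problems on one matrix. Here, however, an algorithm is not required to compute any singular vector. Moreover, one contraction in one mode returns $I^{N-2}$ combinations of the columns of every other unfolding.

We show that two of the $N$ full-size SVDs can be saved at every order. Our main result is that, in a query model and unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, three cannot. The proof stores the solutions of several clique problems in the THOSVD factors. Each factor is hidden so that it can only be read by working in its own mode.

Several ingredients are borrowed. The clique tensor comes from [11], [12], the multiplicativity of the spectral norm for nonnegative tensors from [13], and the use of Wishart matrices against adaptive queries from [9]. The final counting argument is that of Krajíček, Pudlák and Takeuti [14].

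## II. Algorithm Description

We view $\mathcal T$ as a multilinear form $\mathcal T(x_1,\dots,x_N)$, and a dot marks the modes left free. The spectral norm $\|\mathcal T\|_\sigma$ is the maximum of this form over unit vectors. The mode-$n$ unfolding is $T_{(n)}\in\mathbb R^{I\times I^{N-1}}$, and $R_n=T_{(n)}T_{(n)}^{\mathsf T}$. We write $\|\cdot\|_2$ for the matrix spectral norm and $\boxtimes$ for the Kronecker product. For unit vectors,

$$g(\lambda\,x_1\otimes\cdots\otimes x_N)\le\mathcal T(x_1,\dots,x_N)^2, \tag{2}$$

with equality when $\lambda=\mathcal T(x_1,\dots,x_N)$.

### A. Truncated HOSVD

The $n$-th factor of THOSVD maximizes $u^{\mathsf T}R_nu$ over unit vectors, and $\lambda$ is chosen optimally. We denote its gain by $g^{\rm TH}$.

In the operation counts of [1], each SVD is replaced by $k$ Lanczos steps. We fix the starting vector to be $e_1$, so that the maximization is restricted to

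$$\mathcal K_n=\operatorname{span}(e_1,R_ne_1,\dots,R_n^{k-1}e_1).$$

A basis of $\mathcal K_n$ takes $k-1$ products with each of $T_{(n)}^{\mathsf T}$ and $T_{(n)}$. The maximization takes one more product with $T_{(n)}^{\mathsf T}$. We denote the resulting gain by $g_k^{\rm TH}$. Ties are broken by any fixed rule.

### B. SeROAP with $j$ full-size SVDs

> **Input:** $\mathcal T$ and an integer $1\le j\le N-2$.
>
> 1. For $n=1,\dots,j$, let $u_n$ be the $n$-th THOSVD factor.
> 2. For $n=j+1,\dots,N$, let $u_n$ be a unit vector $u$ maximizing $\|\mathcal T(u_1,\dots,u_{n-1},u,\cdot)\|$.
> 3. For $n=N-2,\dots,1$, replace $u_n$ by a unit vector $u$ maximizing $|\mathcal T(u_1,\dots,u_{n-1},u,u_{n+1},\dots,u_N)|$.
>
> **Output:** $\mathcal T(u_1,\dots,u_N)\,u_1\otimes\cdots\otimes u_N$.

**Algorithm 1:** SeROAP$_j$

For $j=1$ this is SeROAP, with its Kronecker vector normalized before each projection. The version printed in [1] omits this normalization. For $N\ge4$ the omission rescales the output and can only lower the gain.

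Only Step 1 and the last update of Step 3 need more than the smaller tensor $\mathcal T(u_1,\cdot)$. The leading cost is therefore about $2jkI^N$ operations, against $2NkI^N$ for THOSVD.

### C. Query algorithms

For the lower bound, an algorithm learns about $\mathcal T$ through three kinds of queries.

- A *contraction* in mode $n$ returns $T_{(n)}^{\mathsf T}x$ for a chosen $x$.
- A *measurement* returns up to $I^{N-2}$ chosen linear functionals of $\mathcal T$. This covers products $T_{(n)}w$, products with matricizations having at least two modes on each side, and samples of entries.
- An *SVD query* in mode $n$ returns a principal singular triplet of $T_{(n)}$.

For fixed $N$ and $k$, THOSVD, ST-HOSVD and Algorithm 1 each make a bounded number of queries.

We call an algorithm *efficient* if it is a randomized Turing machine that runs in time polynomial in $I$ and makes at most $I^{1/3}$ adaptive queries. A query has rational data and specifies a precision $b$, at most the running time. Each entry of the answer is correct to within $2^{-b}$, and guarantees must hold however the answers are rounded.

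A run *resolves* mode $n$ if it makes an SVD query in that mode, or at least $k-1$ contractions in that mode. Measurements never count towards resolving a mode.

To exclude degenerate inputs, we only ask for a guarantee on *admissible* tensors. These satisfy $\|\mathcal T\|\le I$ and $\min(g^{\rm TH},g_k^{\rm TH})\ge I^{-N}$, and the two largest eigenvalues of each $R_n$ differ by at least $I^{-N}$.

## III. Theoretical Analysis

We begin with the upper bound. Its proof is the usual mode-by-mode estimate (compare [7]), and the case $N=3$ is the real case of [1, Corollary 2].

**Theorem 1.** *For $N\ge3$, the gain of SeROAP$_j$ is at least $I^{j+2-N}g^{\rm TH}$. If Step 1 uses the Lanczos factors, it is at least $I^{j+2-N}g_k^{\rm TH}$. In particular, SeROAP$_{N-2}$ is never less accurate than THOSVD.*

*Proof.* Let $\mathcal S_n=\mathcal T(u_1,\dots,u_n,\cdot)$ before Step 3. THOSVD has the same first $j$ factors. If $v$ is its next factor, its gain is at most $\|\mathcal S_j(v,\cdot)\|^2\le\|\mathcal S_{j+1}\|^2$.

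An unfolding has rank at most $I$, so $\|\mathcal S_n\|^2\ge\|\mathcal S_{n-1}\|^2/I$ for $j+2\le n\le N-1$. Since $\mathcal S_{N-1}$ is a vector, $|\mathcal S_N|=\|\mathcal S_{N-1}\|$. Step 3 cannot decrease the gain. □

The main result is the following converse.

**Theorem 2.** *Fix $N\ge4$, $k\ge3$ and $\delta>0$. Suppose that an efficient algorithm resolves at most $N-3$ modes in each run. Suppose also that, for all large $I$ and every admissible $\mathcal T$, it returns with probability at least $1/2$ the factors of a rank-1 tensor $\mathcal X$ with*

$$g(\mathcal X)\ge(1-I^{-\delta})\min(g^{\rm TH},g_k^{\rm TH}). \tag{3}$$

*Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

The proof computes clique numbers of graphs on $\nu$ vertices with at least one edge. All asymptotic statements refer to $\nu\to\infty$ and are uniform over these graphs.

### A. A core tensor

To a graph $\Gamma$ with clique number $\omega$, associate the nonnegative three-way tensor

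$$\mathcal A(x,y,z)=\sum_{\{i,j\}\in E(\Gamma)}(x_iy_j+x_jy_i)\,z_{\{i,j\}},$$

padded with zeros to size $\nu^2\times\nu^2\times\nu^2$. The Motzkin–Straus theorem [11] states that $\sum_{\{i,j\}\in E}p_ip_j$ has maximum $(1-1/\omega)/2$ over probability vectors $p$. For fixed $z$ the form is symmetric in $x$ and $y$, so we may take $y=\pm x$. Hence

$$\|\mathcal A\|_\sigma^2=\max_{\|x\|=1}4\sum_{\{i,j\}\in E}x_i^2x_j^2=2(1-1/\omega)\in[1,2). \tag{4}$$

The maximum is attained at the normalized indicator vectors of a maximum clique and of its edge set.

Let $\ell=\binom N3$. For each of the $\ell$ triples $t\subset\{1,\dots,N\}$, choose a graph $\Gamma_t$ and a maximum clique in it. Place its tensor $\mathcal A_t$ in the three modes of $t$, with dimension 1 in the other modes. Let $\mathcal C$ be the mode-wise Kronecker product of all the $\mathcal A_t$. Each mode of $\mathcal C$ has dimension

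$$D=\nu^{(N-1)(N-2)}\ge\nu^6,$$

and $\|\mathcal C\|\le\nu^\ell$. Let $a_n\in\mathbb R^D$ be the Kronecker product of the mode-$n$ maximizers above. It is a nonnegative unit vector that depends only on the cliques of the triples containing $n$.

**Lemma 3.** *We have $\mathcal C(a_1,\dots,a_N)=\|\mathcal C\|_\sigma\ge1$. Given $t$, $\Gamma_t$ and vectors $x_1,\dots,x_N$ of norm at most 1, one can compute in polynomial time a lower bound on $\omega(\Gamma_t)$ that is exact whenever*

$$|\mathcal C(x_1,\dots,x_N)|\ge(1-\nu^{-2}/4)\,\|\mathcal C\|_\sigma. \tag{5}$$

*Proof.* Write $\mathcal C=\mathcal A_t\boxtimes\mathcal C'$, up to an ordering of the indices. For $n\in t$, split $x_n$ into blocks according to the index of $\mathcal A_t$, and let $\bar x_n$ be the vector of block norms. Since $\mathcal A_t$ is nonnegative,

$$|\mathcal C(x_1,\dots,x_N)|\le\mathcal A_t\big((\bar x_n)_{n\in t}\big)\,\|\mathcal C'\|_\sigma.$$

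By induction, $\|\mathcal C\|_\sigma\le\prod_t\|\mathcal A_t\|_\sigma$, and the vectors $a_n$ attain this value. The same holds for $\mathcal C'$.

The number $v=\mathcal A_t((\bar x_n)_{n\in t})^2$ never exceeds $\|\mathcal A_t\|_\sigma^2$. Under (5), it is at least $\|\mathcal A_t\|_\sigma^2-\nu^{-2}$. The possible values in (4) are more than $2\nu^{-2}$ apart. It therefore suffices to approximate $v$ from below within $\nu^{-2}$ and round up to the next possible value. □

### B. The hard inputs

Let $\kappa$ be a sufficiently large integer depending on $N$, $k$ and $\delta$. Exponents written $O(1)$ will not depend on $\kappa$. Set

$$r=k-2,\qquad d=D^\kappa,\qquad I=D+d,\qquad P=d^{N-1},$$

$$\theta=D^{-2r-3},\qquad\tau=d^{1/8}P^{-1/2},\qquad\eta=P^{-1/4}.$$

Split $\mathbb R^I=H\oplus F$, where $H$ consists of the first $D$ coordinates. Let $z_n\in H$ be the unit vector along $a_n+D^{-1/2}e_1$.

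For each $n$, draw independent standard Gaussian matrices $G_n\in\mathbb R^{D\times r}$ and $Z_n\in\mathbb R^{D\times P}$, and put

$$M_n=\theta z_nz_n^{\mathsf T}-G_nG_n^{\mathsf T},\qquad B_n=P^{-1/2}(\mathrm{Id}+\tau M_n)^{1/2}Z_n. \tag{6}$$

If $\|G_n\|_2^2>4D$, which has probability $o(1)$, set $M_n=0$ instead. Thus $\|M_n\|_2\le5D$ always.

Let $\mathcal B_n$ be the tensor supported on $H$ in mode $n$ and on $F$ in all other modes, whose mode-$n$ unfolding on this support is $B_n$. Place $\mathcal C$ on $H^{\otimes N}$ and define

$$\mathcal T=\eta\,\mathcal C+\sum_{n=1}^N\mathcal B_n. \tag{7}$$

The tensors $\mathcal B_n$ determine the THOSVD factors, but only $\mathcal C$ offers a significant gain.

**Lemma 4.** *With probability $1-o(1)$, the tensor $\mathcal T$ is admissible, the principal left singular vector of each unfolding lies in $H$, and*

$$\min(g^{\rm TH},g_k^{\rm TH})\ge(1-o(\nu^{-2}))\,\eta^2\|\mathcal C\|_\sigma^2,\qquad\sum_n\|\mathcal B_n\|_\sigma=o(\nu^{-2})\,\eta.$$

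*Proof.* All estimates below hold with probability $1-o(1)$. A standard Gaussian tensor of fixed order has spectral norm at most a constant times the square root of the sum of its dimensions [15]. Hence $\|\mathcal B_n\|_\sigma=O(\sqrt{d/P})$. This is $O(d^{-1/4}\eta)$ because $N\ge4$.

In any unfolding, the terms of (7) occupy disjoint sets of columns. So $R_n$ is block diagonal on $H\oplus F$. The $F$ block comes from the $\mathcal B_m$ with $m\ne n$, and has norm $O(Dd^{N-2}/P)=O(D/d)$. Since

$$\mathbb E\|Z_nZ_n^{\mathsf T}-P\,\mathrm{Id}\|^2=D(D+1)P, \tag{8}$$

the $H$ block is

$$B_nB_n^{\mathsf T}+\eta^2C_{(n)}C_{(n)}^{\mathsf T}=\mathrm{Id}+\tau(M_n+E_n),\qquad\|E_n\|_2\le D^{O(1)}d^{-1/8}.$$

We now drop the index $n$. Let $W=GG^{\mathsf T}$, and let $\Pi$ project onto its range, a uniformly random $r$-dimensional subspace. By Markov's inequality, $\|\Pi z\|$ and $\|\Pi e_1\|$ are at most $D^{-3/8}$.

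The Rayleigh quotient at $z-\Pi z$ shows that $M$ has an eigenvalue $\lambda\ge\theta/2$. All other eigenvalues are nonpositive, because $M$ is negative semidefinite on $z^\perp$. The unit eigenvector $u$ for $\lambda$ can be taken along

$$\lambda(\lambda\,\mathrm{Id}+W)^{-1}z=z-y,\qquad y=W(\lambda\,\mathrm{Id}+W)^{-1}z.$$

Here $y=\Pi y$ and $\|y\|\le\|\Pi z\|$, so $|e_1^{\mathsf T}y|\le D^{-3/4}$. Also $e_1^{\mathsf T}z\ge D^{-1/2}/2$, since $a$ is nonnegative. Therefore

$$\|u-a\|=O(D^{-3/8})=o(\nu^{-2}),\qquad e_1^{\mathsf T}u\ge D^{-1}.$$

The matrix $M$ has rank at most $r+1$. Its eigenvalues other than $\lambda$ thus take at most $r+1=k-1$ distinct values. Let $\pi$ be the monic polynomial with these roots. Then $\pi(M)e_1$ is a multiple of $u$ of norm at least $(\theta/2)^{k-1}/D$.

The vector $\pi(M+E)e_1$ belongs to $\mathcal K_n$ and differs from $\pi(M)e_1$ by at most $D^{O(1)}\|E\|_2$. Hence $\mathcal K_n\subset H$ contains a unit vector within $D^{O(1)}d^{-1/8}$ of $u$.

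Let $\hat u$ be either the exact factor or the Lanczos factor. Both lie in $H$, and by their maximizing property

$$\hat u^{\mathsf T}M\hat u\ge\lambda-D^{O(1)}d^{-1/8}.$$

The eigenvalue gap of $M$ is at least $\theta/2$, so $\|\hat u-u\|^2\le D^{O(1)}d^{-1/8}$ for a suitable sign. For large $\kappa$, this gives $\|\hat u_n-a_n\|=o(\nu^{-2})$ in every mode. By multilinearity,

$$\mathcal T(\hat u_1,\dots,\hat u_N)=\eta\,\mathcal C(\hat u_1,\dots,\hat u_N)\ge(1-o(\nu^{-2}))\,\eta\|\mathcal C\|_\sigma.$$

Finally, $\|\mathcal T\|^2=O(D)$, both gains exceed $\eta^2/2$, and each $R_n$ has gap at least $\tau\theta/4$. So $\mathcal T$ is admissible. □

### C. What the queries reveal

The first lemma shows that only contractions in mode $n$ give access to $M_n$, and that each is worth at most one matrix–vector product. Both lemmas allow exact answers and unlimited computation. In their proofs we fix the algorithm's random choices.

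**Lemma 5.** *Let $Y\in\mathbb R^{D\times P}$ have independent $\mathcal N(0,\mathrm{Id}+\Delta)$ columns, where $\|\Delta\|_2\le\rho\le1/4$. Consider $q$ adaptive queries, each asking either for a row $x^{\mathsf T}Y$ or for at most $m$ linear functionals of $Y$. There is a simulator that accesses $\Delta$ only through one product $\Delta x$ per row query, and whose answers are within total variation distance*

$$2\rho q\,\big(m+D\sqrt P\big)^{1/2}$$

*of the true answers.*

*Proof.* Let $X_s$ be the span of the row queries up to and including step $s$, and let $\Pi_s^\perp$ project onto $X_s^\perp$. The symmetric matrix

$$\Delta_s=\Delta-\Pi_s^\perp\Delta\Pi_s^\perp$$

is determined by the restriction of $\Delta$ to $X_s$. The simulator draws answer $s$ from its conditional law given the earlier answers, computed as if the column covariance were $\mathrm{Id}+\Delta_s$.

Write $Y=\Sigma^{1/2}Z$ with $\Sigma=\mathrm{Id}+\Delta$. Under the true law, $Z$ is standard Gaussian. The first $s$ answers reveal its projection onto a subspace $V_s\subset\mathbb R^{D\times P}$, which is determined by the first $s-1$ answers. This subspace splits orthogonally as

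$$V_s=\big(\Sigma^{1/2}X_s\otimes\mathbb R^P\big)\oplus L_s,\qquad\dim L_s\le qm.$$

Under the law used by the simulator at step $s$, the columns of $Z$ have covariance

$$\mathrm{Id}-\Sigma^{-1/2}\Pi_s^\perp\Delta\Pi_s^\perp\Sigma^{-1/2}.$$

The perturbation has norm at most $4\rho/3$ and vanishes on $\Sigma^{1/2}X_s$. The inverse covariance on $V_s$ is therefore $\mathrm{Id}+Q$, where $Q$ is supported on $L_s$ and $\|Q\|_2\le2\rho$.

Index the subspaces $V_{s-1}$ and $V_s\ominus V_{s-1}$ by 0 and 1, and let $\zeta=\Pi_{V_{s-1}}Z$. Given the past, the new coordinates have true law $\mathcal N(0,\mathrm{Id})$. Their simulated law has inverse covariance $\mathrm{Id}+Q_{11}$ and mean $-(\mathrm{Id}+Q_{11})^{-1}Q_{10}\zeta$. The Kullback–Leibler divergence of the true law from the simulated one is

$$\tfrac12\Big(\operatorname{tr}Q_{11}-\log\det(\mathrm{Id}+Q_{11})+\zeta^{\mathsf T}Q_{01}(\mathrm{Id}+Q_{11})^{-1}Q_{10}\zeta\Big)\le2\rho^2qm+4\rho^2\|\Pi_{L_s}\zeta\|^2.$$

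Here we used $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

Since $\zeta$ is the conditional mean of $Z$, Jensen's inequality gives $\mathbb E\|\Pi_{L_s}\zeta\|^2\le\mathbb E\|\Pi_{L_s}Z\|^2$. Each step reveals fresh standard Gaussian coordinates, so

$$\mathbb E\|\Pi_{V_s}Z\|^2=\mathbb E\dim V_s\le P\,\mathbb E\dim X_s+qm.$$

The component of $Z$ in $\Sigma^{1/2}X_s\otimes\mathbb R^P$ has squared norm at least $P\dim X_s-q\|ZZ^{\mathsf T}-P\,\mathrm{Id}\|_2$. Subtracting and using (8), we obtain

$$\mathbb E\|\Pi_{L_s}Z\|^2\le qm+2qD\sqrt P.$$

By the chain rule, the total divergence is at most $8\rho^2q^2(m+D\sqrt P)$. Pinsker's inequality completes the proof. □

The second lemma shows that the rank-$r$ term in (6) hides $z_n$ from $r$ products.

**Lemma 6.** *Fix $r\ge1$ and let $W=GG^{\mathsf T}$, with $G\in\mathbb R^{D\times r}$ standard Gaussian. Let $K$ be a fixed symmetric matrix with $\|K\|_2\le D^{-2r-3}$. For any algorithm making at most $r$ adaptive matrix–vector products, the answers for $W$ and for $W-K$ are at total variation distance $o(1)$ as $D\to\infty$, uniformly in $K$ and in the algorithm.*

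*Proof.* We may assume that there are exactly $r$ queries, forming the orthonormal columns $x_1,\dots,x_r$ of a matrix $X$.

First let $X$ be fixed, and put $Y=WX$ and $S=X^{\mathsf T}Y$. Then $S$ is an $r\times r$ Wishart matrix with $r$ degrees of freedom. Given $S$, the rows of $Y$ in an orthonormal basis of the complement of $X$ are independent $\mathcal N(0,S)$. On the space of matrices $Y$ with $X^{\mathsf T}Y$ symmetric, the density is thus

$$f_X(Y)=c_{D,r}\,(\det S)^{-(D-r+1)/2}\exp\!\big(-\tfrac12\operatorname{tr}(YS^{-1}Y^{\mathsf T})\big),\qquad S\succ0.$$

For $W-K$ it is $f_X(Y+KX)$.

The determinant of $S$ is the product, over $s$, of the squared distance from $G^{\mathsf T}x_s$ to $U=\operatorname{span}(G^{\mathsf T}x_1,\dots,G^{\mathsf T}x_{s-1})$. The first $s-1$ answers depend only on these spanning vectors and on $G\Pi_U$. Given these answers, the $s$-th factor therefore has law $\chi^2_{r-s+1}$.

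An adaptive query is a function of earlier answers. The conditional law of each answer is then the same as if the realized queries had been fixed in advance. Both densities, and the law of $\det S$, thus remain valid in the adaptive case.

For the matrix $W$, with probability $1-o(1)$ we have $\det S\ge1/D$ and $\|Y\|_2\le4D$. Then $\|S^{-1}\|_2\le(4D)^r$. Along the segment from $Y$ to $Y+KX$, the matrix $S$ stays positive definite with inverse of norm $O(D^r)$. Differentiating $\log f_X$ along this segment gives

$$\left|\log\frac{f_X(Y+KX)}{f_X(Y)}\right|=O\big(D^{2r+2}\|K\|_2\big)=o(1).$$

The total variation distance is the expectation, for $W$, of $\big(1-f_X(Y+KX)/f_X(Y)\big)_+$. It is therefore $o(1)$. □

### D. The reduction

*Proof of Theorem 2.* Run the algorithm on the tensor (7), aborting if it exceeds its time or query bound.

Answer an SVD query in mode $n$ with the principal triplet of the matrix obtained by zeroing the rows of $T_{(n)}$ outside $H$, using a random common sign for the two vectors. This answer depends only on $\mathcal C$ and $\mathcal B_n$, and it is correct on the event of Lemma 4. Round each answer entry $y$ to $2^{-b}\lfloor2^by+\xi\rfloor$, with independent $\xi$ uniform on $[0,1)$.

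*Step 1: a successful run solves every graph.* With probability at least $1/2-o(1)$, both (3) and the conclusions of Lemma 4 hold. Normalize the output factors, and let $x_n$ be their projections onto $H$. For large $\kappa$ we have $I^{-\delta}=o(\nu^{-2})$. Then (2), (3) and Lemma 4 give

$$|\mathcal C(x_1,\dots,x_N)|\ge(1-o(\nu^{-2}))\,\|\mathcal C\|_\sigma.$$

So Lemma 3 returns $\omega(\Gamma_t)$ for every $t$.

Each run leaves at least three modes unresolved. Hence there is a triple $t$ such that, with probability at least $1/(3\ell)$, the run resolves no mode of $t$ and yields $\omega(\Gamma_t)$. From now on, abort the run just before it would resolve a mode of $t$.

*Step 2: the clique of $\Gamma_t$ can be removed from the input.* Define $\mathcal T^{(t)}$ as in (7), but omit the term $\theta z_nz_n^{\mathsf T}$ from $M_n$ for $n\in t$. We claim that the laws of the runs on $\mathcal T$ and $\mathcal T^{(t)}$ are at total variation distance $o(1)$.

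Omit the three terms one at a time. For the current $n\in t$, condition on all $\mathcal B_{n'}$ with $n'\ne n$. The run is then a sequence of queries to $\sqrt P\,B_n$:

- Contractions in mode $n$ are row queries, and there are at most $k-2=r$ of them.
- Any other contraction or measurement involves at most $m=Dd^{N-2}$ linear functionals of $B_n$.
- The permitted SVD queries do not involve $B_n$.

Apply Lemma 5 conditionally on $G_n$, with $\rho=5D\tau$ and $q\le I^{1/3}$. Since $D\sqrt P\le m$, the simulation error is

$$O\big(D\,d^{1/8}P^{-1/2}\cdot d^{1/3}\cdot(Dd^{N-2})^{1/2}\big)=O\big(D^{3/2}d^{-1/24}\big)=o(1).$$

This holds both with and without the term $\theta z_nz_n^{\mathsf T}$. The simulator makes at most $r$ products with $M_n$. By Lemma 6, omitting the term changes the law of its answers by $o(1)$. The exceptional event after (6) contributes a further $o(1)$, which proves the claim.

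The run on $\mathcal T^{(t)}$ therefore yields $\omega(\Gamma_t)$ with probability at least $1/(4\ell)$.

*Step 3: this run can be carried out in polynomial time.* The tensor $\mathcal T^{(t)}$ involves $z_n$ only for $n\notin t$. It can thus be generated from the graphs and from maximum cliques of the $\Gamma_{t'}$ with $t'\ne t$. Its size is polynomial in $\nu$.

With probability $1-o(1)$, the permitted SVD queries concern matrices with gap $I^{-O(1)}$, by Lemma 4. Sampling the Gaussian variables to polynomially many bits then gives all answers to any prescribed polynomial number of bits. An error $\epsilon$ in an entry changes its randomly rounded value with probability at most $2^b\epsilon$. So finite precision changes the law of the run by $o(1)$.

We obtain a randomized polynomial-time procedure that takes $\ell$ graphs, a position $t$, and maximum cliques for the other $\ell-1$ positions. It always returns a lower bound on $\omega(\Gamma_t)$, taken to be 1 if the run aborts. Every $\ell$-tuple of graphs has a *good* position, at which this bound is exact with probability at least $1/(5\ell)$.

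*Step 4: polynomial advice supplies the other cliques.* Let $\mathcal U$ be any nonempty set of our graphs. Some position $t$ is good for at least $|\mathcal U|^\ell/\ell$ tuples in $\mathcal U^\ell$. By averaging, the other $\ell-1$ graphs can be fixed so that $t$ is good for at least $|\mathcal U|/\ell$ choices of $\Gamma_t\in\mathcal U$. Record $t$, these $\ell-1$ graphs and their maximum cliques as a *hint*. Remove the graphs it covers from $\mathcal U$, and repeat.

Initially $|\mathcal U|\le2^{\nu^2}$, so $O(\ell\nu^2)$ hints cover all graphs. Given a graph, run the procedure $O(\ell)$ times with each hint and take the largest result. This is the clique number with probability at least $2/3$. Randomness can be replaced by further polynomial advice [16]. The clique problem is NP-complete, so $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

**Corollary 7.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix $N\ge4$ and $\delta>0$. Say that an efficient algorithm matches a gain if it attains $1-I^{-\delta}$ times that gain with probability at least $1/2$, for all large $I$ and every admissible tensor.*

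*(a) If it makes a bounded number of contractions and matches $g^{\rm TH}$, then some run makes SVD queries in at least $N-2$ modes.*

*(b) If it makes no SVD query and matches $g_k^{\rm TH}$ for a fixed $k\ge3$, then some run makes at least $(N-2)(k-1)$ contractions.*

*Proof.* By Theorem 2, some run resolves at least $N-2$ modes. This gives (b). For (a), choose $k$ so that $k-1$ exceeds the bound on the number of contractions. □

## IV. A Worst-Case Example

The factor in Theorem 1 is optimal for exact SVDs, with no complexity assumption. Let $N\ge4$, $I\ge2$ and $0<\epsilon<1$, and number the indices from 0 to $I-1$. Define $\mathcal T$ by the following nonzero entries.

| Position | Squared entry |
|---|---|
| $(0,\dots,0)$ | $1+\epsilon$ |
| every other $(0,0,i_3,\dots,i_N)$ with $i_3+\dots+i_N\equiv0\pmod I$ | $1$ |
| $(0,1,1,0,\dots,0)$ | $I^{N-3}$ |
| $(1,1,0,\dots,0)$ | $1$ |

Any two of these positions differ in at least two indices. All unfoldings of $\mathcal T$ and of its coordinate slices therefore have orthogonal rows, and each SVD selects the heaviest row.

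THOSVD selects index 0 in mode 1 and in modes $4,\dots,N$. In mode 2 it selects index 1, with squared norm $I^{N-3}+1$ against $I^{N-3}+\epsilon$. In mode 3 it also selects index 1, with $I^{N-4}+I^{N-3}$ against $I^{N-4}+1+\epsilon$. Thus $g^{\rm TH}=I^{N-3}$.

SeROAP selects index 0 in mode 1, which discards the last entry of the table. It then selects index 0 in every remaining mode. The projections change nothing, since no fiber through the origin contains another nonzero entry. Its gain is $1+\epsilon$, so the ratio tends to $I^{3-N}$ as $\epsilon\to0$.

For $2\le j\le N-3$, take this example at order $N-j+1$ and prepend $j-1$ unit vectors as outer factors. The ratio for SeROAP$_j$ tends to $I^{j+2-N}$. For $j=N-2$, every rank-1 tensor gives equality.

## V. Discussion on the Hypotheses

The threshold of $k-1$ contractions per mode cannot be raised in exact arithmetic.

**Proposition 8.** *Fix $N\ge4$, $k\ge3$ and $\delta>0$. In exact arithmetic, gain at least $(1-I^{-\delta})g_k^{\rm TH}$ is attained with $(N-2)(k-1)+1$ contractions, $(N-2)(k-1)$ measurements and polynomially many further operations, including SVDs of matrices of size at most $I\times I$.*

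*Proof.* Use $k$ contractions to obtain the Lanczos factor $u_1$ and the tensor $\mathcal S=\mathcal T(u_1,\cdot)$. Use $k-1$ contractions in each mode $2\le n\le N-2$ to obtain a basis of $\mathcal K_n$.

Let $\mu$ be the spectral norm of $\mathcal S$ with these modes restricted to the spaces $\mathcal K_n$. Then $\mu^2\ge g_k^{\rm TH}$. Take an $\epsilon$-net of the unit sphere of each $\mathcal K_n$, with $\epsilon=I^{-\delta}/(2N)$, as in net methods for modes of fixed dimension [17]. For each of the at most $(3/\epsilon)^{k(N-3)}$ combinations, optimize the last two modes by a matrix SVD. The best value is at least $(1-N\epsilon)\mu$, and its square is at least $(1-I^{-\delta})\mu^2$. □

Some complexity assumption is unavoidable in Theorem 2. One SVD query reveals $\mathcal T(u_1,\cdot)$, and a best rank-1 approximation of this tensor, completed by $u_1$, matches THOSVD. If $\mathrm P=\mathrm{NP}$, a sufficiently accurate one could be found in polynomial time.

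Theorem 2 bounds queries, so it gives no operation count for programs that read all entries individually. We have not treated complex tensors, random Lanczos starting vectors, or a constant-factor loss in (3).

## VI. Conclusions

At order three, SeROAP matches THOSVD while saving two full-size SVDs. The same two can be saved at every order. For real tensors of fixed order $N\ge4$, no efficient query algorithm with a bounded number of contractions can save a third, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Under these hypotheses, the guarantee of [1] cannot be extended to order four with a single full-size SVD, however the smaller tensors are processed.
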